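# Optimal dimension-independent error bounds for kernel reconstruction of parametric PDEs from inexact samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized kernel reconstruction of a quantity of interest of a parametric diffusion equation from $N$ values, each computed with an error of at most $\epsilon$. Griebel and Rieger bounded the uniform error of this method by $\exp(-c/\sqrt h)+\sqrt\epsilon$, where $h$ is the fill distance and the constants depend on the number of parameters. For coefficient expansions which are $p$-summable, $0<p<1$, we give a kernel in closed form and sampling points for which the error is at most a constant times
$$N^{-s}+\epsilon+\Big(\epsilon\big/\sqrt{\log(e+N\epsilon^{q})}\Big)^{\theta},\qquad s=\tfrac1p-1,\quad q=\tfrac{2p}{2-p},\quad \theta=\tfrac{2-2p}{2-p}.$$
The constant is independent of the number of parameters. We prove a matching lower bound for all deterministic sampling methods and all $N$ and $\epsilon$. This determines the optimal coupling between the accuracy of the solver and the number of samples.

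## 1. Introduction

Uncertain material data are often described by a diffusion coefficient which depends on many parameters. A standard model, on a bounded domain $\mathcal D$ and with $G\in L^2(\mathcal D)$, is
$$-\operatorname{div}\big(a(y,\cdot)\nabla u(y)\big)=G\ \text{ in }\mathcal D,\qquad u(y)|_{\partial\mathcal D}=0,\qquad a(y,\cdot)=a_0+\sum_{j=1}^d y_j\phi_j, \tag{1.1}$$
where $y\in R:=[-1,1]^d$. Here $a_0$ is bounded above and below by positive constants, and $V:=H_0^1(\mathcal D)$ carries the norm $\|v\|_V^2=\int a_0|\nabla v|^2$. As in [7], we assume
$$\sum_j|\phi_j|\le\kappa a_0,\qquad |\phi_j|\le b_ja_0,\qquad b_1\ge b_2\ge\dots>0,\qquad \sum_j b_j^p\le B \tag{1.2}$$
with $\kappa,p\in(0,1)$. The number $d$ of parameters is arbitrary.

For a functional $\psi\in V^*$, we want to recover $Q(y):=\psi(u(y))$ uniformly on $R$. Since (1.1) is solved numerically, we only have numbers $Q_i$ with
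$$|Q_i-Q(y^i)|\le\epsilon\qquad\text{at points } y^1,\dots,y^N\in R. \tag{1.3}$$
Griebel and Rieger [9] placed $Q$ in the Hilbert space $\mathcal H_K$ of a tensor product Szegő kernel and proposed the reconstruction
$$\tilde Q:=\arg\min_{f\in\mathcal H_K}\ \sum_{i=1}^N\big(|Q_i-f(y^i)|-\epsilon\big)_++\lambda\|f\|_K^2+\lambda_{\mathcal M}\|f\|_{\mathcal M}^2 . \tag{1.4}$$
Their $\|\cdot\|_{\mathcal M}$ comes from a graph Laplacian; for us it may be any continuous seminorm. Their main result [9, Thm. 5.3, Cor. 5.4] has the form
$$\|\tilde Q-Q\|_{L^\infty(R)}\lesssim \exp(-c/\sqrt h)+\sqrt\epsilon , \tag{1.5}$$
where $h\gtrsim N^{-1/d}$ is the fill distance. They name the isotropic fill distance as the drawback of this estimate, and they raise the question of how to balance $N$ against $\epsilon$.

The dependence on $N$ has since been studied closely. Kernel methods on sparse grids are treated in [11], and Szegő kernel regression from random finite element data in fixed dimension in [3]. To describe the dimension-independent results, put
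$$s:=\frac1p-1,\qquad \frac1q:=s+\frac12,\qquad \theta:=sq=1-\frac q2 . \tag{1.6}$$
Best $N$-term polynomials converge uniformly like $N^{-s}$ [7]. Sampling algorithms reach this rate up to logarithms [1], and the corresponding mean square rates are essentially optimal [2]. For Hilbert spaces, the logarithms can be avoided [6, 12, 17]. With inexact data, least squares in a space of dimension $m\le cN$, as in [6, 12], leads to a uniform error $m^{-s}+\sqrt m\,\epsilon$. The best choice of $m$ gives $N^{-s}+\epsilon^\theta$. This is the best dimension-independent bound we know, and we do not claim it as new. It leaves open whether the loss from $\epsilon$ to $\epsilon^\theta$ is necessary, and how much of it further samples can recover.

We answer both questions. Let
$$\mathcal E(N,\epsilon):=N^{-s}+\epsilon+\bigg(\frac{\epsilon}{\sqrt{\log(e+N\epsilon^q)}}\bigg)^{\theta}. \tag{1.7}$$
We show (Theorems 5.1 and 5.2) that (1.4), with suitable kernel and points, has error at most $C\,\mathcal E(N,\epsilon)$ with $C$ independent of $d$. In the worst case over the problems (1.2), no deterministic sampling method improves on this by more than a constant factor, for any $N$ and $\epsilon$. Consequently (Corollary 5.3), the number of samples needed for accuracy $\eta\ge C\epsilon$ is
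$$\Theta\big(\eta^{-1/s}\big)\cdot\exp\Big(\Theta\big(\epsilon^2\eta^{-2/\theta}\big)\Big). \tag{1.8}$$
Thus $\epsilon\asymp\eta^{1/\theta}$ is the critical solver accuracy, while the choice $\epsilon\asymp\eta$ requires $\exp(\Theta(\eta^{-1/s}))$ samples. The term $\sqrt\epsilon$ in (1.5) is compatible with a dimension-independent algebraic rate in $N$ exactly when $p\le2/3$.

The closest earlier work on this trade-off concerns the discretization of the uniform norm on $m$-dimensional spaces. For lacunary trigonometric polynomials, a norming constant $\sqrt{m/k}$ requires of the order of $me^{ck}$ points at least; see [10]. Our lower bound transfers this phenomenon to (1.1). In the other direction, Barvinok's theorem [4] gives such a constant with about $\binom{m+k}{k}$ points. This gains only a bounded factor when $N$ is a fixed power of $m$. The main work below is to show that $me^{Ck}$ points suffice for our function classes.

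Section 2 introduces the kernels, and Section 3 proves the sampling inequality. Section 4 treats the differential equation and constructs the hard instances. The error analysis of (1.4) and the coupling follow in Section 5.

## 2. Power series kernels

In this section, we fix a family of power series kernels in the sense of [21] and transfer their spaces to the torus. For $0\le J\le d$ and $c_1,\dots,c_d>0$, let
$$K(y,y'):=\prod_{j\le J}\frac1{1-c_jy_jy_j'}\cdot\frac1{1-\sum_{j>J}c_jy_jy_j'}=\sum_{\nu\in\mathbb N_0^d}K_\nu\,y^\nu y'^\nu . \tag{2.1}$$
Here $K_\nu=\gamma_\nu \prod_jc_j^{\nu_j}$ and $\gamma_\nu=(\nu_{J+1}+\dots+\nu_d)!/(\nu_{J+1}!\cdots\nu_d!)$. The norm of $f=\sum f_\nu y^\nu$ is given by $\|f\|_K^2=\sum f_\nu^2/K_\nu$. For $J=d$ this is the kernel of [9]. For $J<d$ the last factor is a Drury–Arveson kernel. We assume, with $\kappa_0<1$,
$$\max_{j\le J}c_j\le\kappa_0,\qquad\sum_{j>J}c_j\le\kappa_0,\qquad\sum_jc_j^{q/2}\le B_0,\qquad c_j^{q/2}\le B_0/j. \tag{2.2}$$
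In Sections 2 and 3, the positive constants $C,c,\tau$ depend only on $p,\kappa_0,B_0$.

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalized Lebesgue measure, with $L^u$ norms $\|\cdot\|_u$. For $n\in\mathbb Z^d$ we write
$$e_n(t)=e^{\mathrm i n\cdot t},\qquad w(n)=\prod_j(1+|n_j|),\qquad \omega_j=\log(j+1),\qquad \omega(n)=\sum_j\omega_j|n_j| .$$
Note that $|n|_1\le w(n)\le e^{\omega(n)}$.

**Lemma 2.1.** *There are weights $\sigma_n=\sigma_{-n}>0$ with*
$$\sum_n\sigma_n^2e^{2\tau\omega(n)}\le C,\qquad\sum_n\sigma_n^qw(n)^6\le C,\qquad\sum_{n:\,n_j\ne0}\sigma_n^qw(n)^6\le \frac Cj, \tag{2.3}$$
*such that for every $f\in\mathcal H_K$ the function $F(t)=f(\cos t_1,\dots,\cos t_d)$ satisfies*
$$\|F\|_\sigma^2:=\sum_n|\hat F(n)|^2/\sigma_n^2\le\|f\|_K^2 .$$

*Proof.* Write $\prod_j(\cos t_j)^{\nu_j}=\sum_n\pi_\nu(n)e_n(t)$. Then $\pi_\nu$ is a symmetric probability distribution on $w(\nu)$ points, all with $|n_j|\le\nu_j$. Put $\sigma_n^2:=\sum_\nu K_\nu\pi_\nu(n)$. The Cauchy–Schwarz inequality gives $|\hat F(n)|^2\le\sigma_n^2\sum_\nu\pi_\nu(n)f_\nu^2/K_\nu$, which proves the norm bound. Since $\sigma_n^q\le\sum_{\nu:\pi_\nu(n)>0}K_\nu^{q/2}$, it remains to show
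$$\sum_\nu K_\nu e^{2\tau\omega(\nu)}\le C,\qquad\sum_\nu K_\nu^{q/2}w(\nu)^7\le C,\qquad\sum_{\nu_j>0}K_\nu^{q/2}w(\nu)^7\le \frac Cj. \tag{2.4}$$
Consider
$$Z(u):=\sum_\nu\gamma_\nu u^\nu=\prod_{j\le J}(1-u_j)^{-1}\Big(1-\sum_{j>J}u_j\Big)^{-1}. \tag{2.5}$$
Suppose that $u_j\ge c_j$ and $\sum(u_j-c_j)\le(1-\kappa_0)/2$. Then all denominators are at least $(1-\kappa_0)/2$, and $\sum u_j\le B_0+1$. Hence $Z(u)\le C$ and $\sum_{\nu_j>0}\gamma_\nu u^\nu\le u_j\partial_jZ(u)\le Cu_j$.

Because $c_j\le(B_0/j)^{2/q}$ and $2/q>1$, the choice $u_j=c_j(j+1)^{2\tau}$ is allowed for small $\tau$. This gives the first bound in (2.4).

Next take $u_j=c_j+\frac{1-\kappa_0}{2B_0}c_j^{q/2}$ and $v_j=(c_j/u_j)^{q/(2-q)}$. Then $u_j,v_j\le Cc_j^{q/2}$ and $v_j\le1-c$. Moreover,
$$K_\nu^{q/2}w(\nu)^7=(\gamma_\nu u^\nu)^{1-\theta}\big(v^\nu w(\nu)^{7/\theta}\big)^{\theta}\le\gamma_\nu u^\nu+v^\nu w(\nu)^{7/\theta}.$$
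The sum of the last term over all $\nu$ is at most $\prod_j(1+Cv_j)\le C$, and its sum over $\nu_j>0$ is at most $Cv_j$. This gives the other two bounds. ∎

We denote by $\mathcal F$ the space of real functions on $\mathbb T^d$ with $\|F\|_\sigma<\infty$.

## 3. Sampling inequality

In this section, we first bound functions which are small outside a set of exponentially small measure. We then pass from measure to points. Two standard moment comparisons are needed; they are proved in the appendix.

**Lemma 3.1.** *Let $P$ be a trigonometric polynomial on $\mathbb T^d$.*

*(a) We have $\|P\|_4^2\le\sum_nw(n)^4|\hat P(n)|^2$.*

*(b) Suppose that $P$ has degree at most $\Delta_1$ in each of $d_1$ of the variables, and total degree at most $\Delta_2$ in the others. Then, for all $l\in\mathbb N$,*
$$\|P\|_{4l}^{4l}\le(2l\Delta_1+1)^{d_1}\,4^{4l\Delta_2}\,\|P\|_{2l}^{4l}.$$

The next lemma uses the device of passing to a power of the function, as in [4, 13].

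**Lemma 3.2.** *Let $H$ be a trigonometric polynomial with $\|\hat H\|_{\ell^p}\le M$, and let $l\in\mathbb N$. Then*
$$\|H\|_\infty\le C\max\Big\{\|H\|_{2l},\ M^{1-\theta}\big(\|H\|_{2l}/\sqrt l\big)^\theta\Big\}.$$

*Proof.* We may take $M=1$. The quantity $[P]:=\sum_n|\hat P(n)|^p$ is subadditive and submultiplicative. Order the coefficients $h_1,h_2,\dots$ of $H$ by decreasing modulus, so that $|h_i|^p\le1/i$. Let $H_0$ consist of the first $l$ terms, and put $H_1=H-H_0$ and $S=\max\{\|H\|_\infty,l^{-s}\}$. Then $\|H_1\|_\infty\le\sum_{i>l}|h_i|\le l^{-s}$, and so $\|H_0\|_\infty\le2S$.

Let $0\le j\le l$. The polynomial $H_0^j$ has at most $\binom{j+l-1}{j}\le4^l$ terms, each of modulus at most $(2S)^j$. Hence $[H_0^j]\le8^lS^{jp}$. In the expansion of $H_1^j$, the multinomial coefficients are at most $l^j$. Therefore
$$[H_1^j]\le l^{jp}\sum_{|\alpha|=j}\prod_{i>l}|h_i|^{p\alpha_i}\le l^{jp}\Big(\frac2l\Big)^j\prod_{i>l}\Big(1-\frac{l|h_i|^p}2\Big)^{-1}\le2^jl^{-jsp}e^l\le(2e)^lS^{jp}.$$
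The binomial theorem now gives $[H^l]\le(32e)^lS^{lp}$. Since $1=\theta/2+(1-\theta)/p$, Hölder's inequality and Parseval's identity yield
$$\|H\|_\infty^l\le\|\widehat{H^l}\|_{\ell^1}\le\|H\|_{2l}^{l\theta}\big((32e)^{1/p}S\big)^{l(1-\theta)} .$$
Take $l$-th roots. The case $S=\|H\|_\infty$ gives the first alternative. The case $S=l^{-s}$ gives the second, because $s(1-\theta)=\theta/2$. ∎

The following proposition is the central estimate. Its second step adapts ideas from the lower tail bounds for Rademacher sums and for polynomials of bounded degree [8, 16, 18]. Here the degree is unbounded, and no factor depending on it may be lost.

**Proposition 3.3.** *Let $k\ge1$ and $\epsilon>0$. Let $F\in\mathcal F$ satisfy $\|F\|_\sigma\le1$ and $\|F\|_2\le\epsilon$. Suppose that $F=F'+F''$ with $\|F'\|_\infty\le\epsilon$ and $\|F''\|_{4/3}\le e^{-k}\epsilon$. Then*
$$\|F\|_\infty\le C\big(\epsilon+(\epsilon/\sqrt k)^\theta\big).$$

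*Proof. Step 1: reductions.* By (2.3), $\|F\|_\infty\le C$, so we may assume $\epsilon<1$. We may also assume $k\le\epsilon^{-1/s}$, since decreasing $k$ preserves the hypotheses and the two terms of the bound agree at $k=\epsilon^{-1/s}$. Put $m:=(\sqrt k/\epsilon)^q$ and $L:=\log(em)$. Then
$$k\le m,\qquad m^{-1/q}\le\epsilon\le m^{-s}=\epsilon\sqrt{m/k}=(\epsilon/\sqrt k)^\theta ,$$
and we must show that $\|F\|_\infty\le Cm^{-s}$.

Let $\Omega:=L/(\tau q)$. By (2.3), deleting the frequencies with $\omega(n)>\Omega$ changes $F$ uniformly by at most $Ce^{-\tau\Omega}\le C\epsilon$. We absorb this change into $F'$. From now on, $F$ is a polynomial with spectrum in $\{\omega(n)\le\Omega\}$, and $\|F'\|_\infty\le C_0\epsilon$.

Put $\delta:=(1-p)/12$, and call $n$ *low* if $\omega(n)<\delta L$. Factorizing the sums shows that
$$\sum_ne^{-2\omega(n)}\le C,\qquad\sum_{n_j\ne0}e^{-2\omega(n)}\le Cj^{-2}. \tag{3.1}$$
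Let $H$ be the mean of $F$ over all variables $t_j$ with $j>k^2$. We estimate $F-H$ and $H$ separately.

*Step 2: the part $F-H$.* The frequencies with $\sigma_n^q<1/m$ contribute at most $(\sum_{\sigma_n^q<1/m}\sigma_n^2)^{1/2}\le Cm^{-s}$. In this step, $j$ ranges over $k^2<j\le d$. Let $\Lambda_j$ be the finite set of those $n$ with $\sigma_n^q\ge1/m$ whose last nonzero entry is $n_j$. The remaining part of $F-H$ is
$$U:=\sum_{j}(\omega_j\partial_jF)*D_j,\qquad D_j:=\sum_{n\in\Lambda_j}\frac{e_n}{\mathrm i\,n_j\omega_j}.$$
The functions $D_j$ are real. Lemma 3.1(a) gives $\|D_j\|_4^2\le\sum_{n\in\Lambda_j}w(n)^4/\omega_j^2$.

If $n\in\Lambda_j$ is not low, then $\delta L\le\omega(n)\le w(n)\omega_j$, so its term is at most $m\sigma_n^qw(n)^6/(\delta L)^2$. If $n$ is low, its term is at most $Ce^{6\delta L}e^{-2\omega(n)}\le CmL^{-2}e^{-2\omega(n)}$. By (2.3) and (3.1),
$$\sum_j\|D_j\|_4^2\le\frac{Cm}{L^2},\qquad\|D_j\|_4^2\le\frac{Cm}{jL^2}.$$
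Define
$$\Gamma:=\max\Big\{\frac2{\sqrt k}\Big(\sum_jD_j^2\Big)^{1/2},\ \max_j|D_j|\Big\}.$$
We have $\|(\sum D_j^2)^{1/2}\|_4^2\le\sum\|D_j\|_4^2$. Since $j>k^2$, we also have $\|\max|D_j|\|_4^4\le\sum\|D_j\|_4^4\le Cm^2/(k^2L^4)$. Therefore
$$\|\Gamma\|_4\le CL^{-1}\sqrt{m/k}. \tag{3.2}$$

Let $z_j$ be independent uniform signs, and form the Riesz product
$$W(t,z):=\prod_j\big(1+z_jD_j(t)/\Gamma(t)\big)\ge0,$$
with $W=1$ where $\Gamma=0$. Then $\mathbb E_zW=1$ and $\Gamma\,\mathbb E_z(z_jW)=D_j$. From $1+6x^2+x^4\le e^{6x^2}$ we get $\mathbb E_zW^4\le e^{3k/2}$. So, on the product space of $(t,z)$,
$$\|\Gamma W\|_1\le\|\Gamma\|_4,\qquad\|\Gamma W\|_4\le e^k\|\Gamma\|_4 .$$

Let $v(z)\in\mathbb R^d$ have the entries $z_j\omega_j$ for $j>k^2$ and zero otherwise. On the spectrum of $F$ we have $|n\cdot v(z)|\le\Omega$. By dilating a fixed Schwartz function, we obtain $\chi$ with $\|\chi\|_{L^1(\mathbb R)}\le C\Omega$ and $\int\chi(x)e^{\mathrm ix\xi}dx=\mathrm i\xi$ for $|\xi|\le\Omega$. Then $\sum_jz_j\omega_j\partial_jF(t)=\int\chi(x)F(t+xv(z))\,dx$, and hence
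$$U(t^0)=\int_{\mathbb R}\chi(x)\ \mathbb E_z\int_{\mathbb T^d}F\big(t^0-t+xv(z)\big)\,\Gamma(t)W(t,z)\,dt\,dx .$$
Insert $F=F'+F''$. Hölder's inequality, translation invariance and (3.2) give
$$\|U\|_\infty\le C\Omega\big(C_0\epsilon\|\Gamma W\|_1+e^{-k}\epsilon\|\Gamma W\|_4\big)\le C\epsilon\sqrt{m/k}=Cm^{-s}.$$

*Step 3: the coefficients of $H$.* Put $r:=L/\log(k+1)$, so that $1\le r\le2L$. The variables of $H$ have $\omega_j\le2\log(k+1)$. Thus every frequency of $H$ which is not low has $w(n)\ge\delta r/2$. By (2.3) and Hölder's inequality with $1/p=1/2+1/q$, the corresponding coefficients have $\ell^p$ quasi-norm at most $Cr^{-6/q}$.

By (3.1) there are at most $Cm^{2\delta}$ low frequencies. Each coefficient has modulus at most $\epsilon\le m^{-s}$, so these have quasi-norm at most $Cm^{-5s/6}\le Cr^{-6/q}$. Altogether,
$$\|\hat H\|_{\ell^p}^{1-\theta}\le Cr^{-3}. \tag{3.3}$$

*Step 4: a high moment of $H$.* We claim that there is an integer $l\ge1$ with
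$$l\ge ck/r^2\qquad\text{and}\qquad\|H\|_{2l}\le C\epsilon. \tag{3.4}$$
Let $C_1\ge1$ be a large constant. If $k\le C_1r^2$, take $l=1$. Otherwise take $l=\lfloor k/(C_1r^2)\rfloor$. In this case $k>C_1$ and $L\le\sqrt k\log(k+1)\le k$. So $H$ has degree at most $Ck$ in each variable $t_j$ with $j\le\sqrt k$. Its total degree in the other variables is at most $2\Omega/\log(k+1)\le Cr$. If $C_1$ is large enough, Lemma 3.1(b) gives
$$\|H\|_{4l}^{4l}\le(Ck^2)^{\sqrt k}\,e^{Ck/C_1}\|H\|_{2l}^{4l}\le\tfrac12e^k\|H\|_{2l}^{4l}.$$
By the Paley–Zygmund inequality for $H^{2l}$, we have $|H|\ge\frac12\|H\|_{2l}$ on a set of measure at least $\frac9{16}\cdot2e^{-k}>e^{-k}$.

On the other hand, averaging $F'$ and $F''$ splits $H$ with the same norm bounds. By Markov's inequality, $|H|>(C_0+1)\epsilon$ holds only on a set of measure at most $e^{-4k/3}$. This proves (3.4).

Lemma 3.2 with (3.3) and (3.4) finally gives
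$$\|H\|_\infty\le C\max\{\epsilon,\ r^{-3}(r\epsilon/\sqrt k)^\theta\}\le Cm^{-s}. \qquad ∎$$

We turn to the points. For $\mu>0$ put
$$\|F\|_{(\mu)}^2:=\|F\|_2^2+\mu^2\|F\|_\sigma^2,\qquad\mathcal N(\mu):=\sum_n\frac{\sigma_n^2}{\sigma_n^2+\mu^2}\le C\mu^{-q}.$$
Every point evaluation on $(\mathcal F,\|\cdot\|_{(\mu)})$ has norm $\sqrt{\mathcal N(\mu)}$. The function $\mathcal N$ decreases continuously from $\infty$ to $0$.

The next lemma is a one-sided form of the barrier method of [5]; see [6] for its extension to kernel spaces. We include the short proof.

**Lemma 3.4.** *Let $N'\in\mathbb N$ and $\mathcal N(\mu)=N'/8$. There are $t^1,\dots,t^{N'}\in\mathbb T^d$ such that*
$$\|F\|_2^2\le\mu^2\|F\|_\sigma^2+\frac8{N'}\sum_{i=1}^{N'}F(t^i)^2\qquad\text{for all }F\in\mathcal F.$$

*Proof.* In $(\mathcal F,\|\cdot\|_{(\mu)})$, let $u_t$ be the normalized representer of evaluation at $t$. The operator $T:=\int u_t\otimes u_t\,dt$ has trace one. Starting from $A=I$, we replace $A$ by $A-T/4+u_t\otimes u_t$ a total of $N'$ times. We choose each $t$ so that $A$ stays positive and invertible with $\operatorname{tr}(TA^{-1})\le1$.

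To see that this is possible, note that the trace condition implies $T\le A$. So $A_1:=A-T/4\ge\frac34A$ and $\operatorname{tr}(TA_1^{-1})\le\frac43$. With $X:=\operatorname{tr}(TA_1^{-1}TA_1^{-1})$ we have
$$\operatorname{tr}(TA_1^{-1})-\operatorname{tr}(TA^{-1})=\tfrac14\operatorname{tr}(TA_1^{-1}TA^{-1})\le X/4 .$$
By the Sherman–Morrison formula, adding $u_t\otimes u_t$ to $A_1$ lowers the trace by
$$\frac{\langle A_1^{-1}TA_1^{-1}u_t,u_t\rangle}{1+\langle A_1^{-1}u_t,u_t\rangle}.$$
The numerator has mean $X$, and the denominator has mean at most $7/3$. So the quotient is at least $X/4$ for some $t$.

For the final operator, the inequality $\langle AF,F\rangle\ge0$ reads $2\|F\|_2^2\le\|F\|_{(\mu)}^2+\frac8{N'}\sum F(t^i)^2$, which is the assertion. ∎

**Theorem 3.5.** *Let $K$ satisfy (2.2), and let $N\ge2$. There is a set $Y\subset R$ of at most $N$ points such that, for all $\epsilon\ge0$ and all $f\in\mathcal H_K$,*
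$$\|f\|_K\le1\ \text{ and }\ \max_Y|f|\le\epsilon\qquad\text{imply}\qquad\|f\|_{L^\infty(R)}\le C\,\mathcal E(N,\epsilon).$$

*Proof.* Let $N'=\lfloor N/2\rfloor$. Take the $N'$ points of Lemma 3.4, for which $\mu\le CN^{-1/q}$. Add $N'$ independent uniform points $\tilde t^i\in\mathbb T^d$. For $j\ge0$ put $\epsilon_j:=2^jN^{-1/q}$, $\varphi_j(x):=(|x|-\epsilon_j)_+$ and
$$Z_j:=\sup_{\|F\|_{(\epsilon_j)}\le2\epsilon_j}\Big|\int\varphi_j(F)\,dt-\frac1{N'}\sum_i\varphi_j\big(F(\tilde t^i)\big)\Big| .$$
The function $\varphi_j$ is $1$-Lipschitz and vanishes at $0$. By symmetrization and the contraction principle [14, Thm. 4.12], with independent uniform signs $z_i$,
$$\mathbb EZ_j\le\frac4{N'}\,\mathbb E\sup_{\|F\|_{(\epsilon_j)}\le2\epsilon_j}\Big|\sum_iz_iF(\tilde t^i)\Big|\le8\epsilon_j\sqrt{\mathcal N(\epsilon_j)/N'}\le C\,2^{-jq/2}\epsilon_j .$$
Thus $\sum_j2^{jq/4}Z_j/\epsilon_j$ has expectation at most $C$. With probability at least $1/2$, we therefore have $Z_j\le C2^{-jq/4}\epsilon_j$ for all $j$. Fix such points. Let $Y$ be the image of all $2N'$ points under the coordinatewise cosine.

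Given $f$, let $F$ be as in Lemma 2.1. Lemma 3.4 gives $\|F\|_2\le\mu+3\epsilon$. Choose the least $j\ge0$ with $\epsilon_j\ge\mu+3\epsilon$. Then $\epsilon_j\le C(\epsilon+N^{-1/q})$ and $\|F\|_{(\epsilon_j)}\le2\epsilon_j$.

Let $F'$ be $F$ truncated at $\pm\epsilon_j$, and let $F''=F-F'$. The function $|F''|=\varphi_j(F)$ vanishes at every $\tilde t^i$. Hence
$$\|F''\|_{4/3}\le\|F''\|_1^{1/2}\|F''\|_2^{1/2}\le(Z_j\epsilon_j)^{1/2}\le C\,2^{-jq/8}\epsilon_j .$$
So Proposition 3.3 applies with $C\epsilon_j$ in place of $\epsilon$ and with
$$k=1+\tfrac18\log(N\epsilon_j^q)\ge c\log(e+N\epsilon^q).$$
Since $\theta/q=s$, its bound is at most $C\mathcal E(N,\epsilon)$. ∎

**Remark 3.6.** For fixed $d$, the same points give sub-exponential convergence. By (2.3), $\sigma_n\le C2^{-\tau|n|_1}$, so $\mathcal N(x)\le C_d\log^d(e+1/x)$ and $\mu\le C_d\exp(-c_dN^{1/d})$. The inequality $\|F\|_\infty\le\sqrt{\mathcal N(x)}\,\|F\|_{(x)}$ with $x=\mu+3\epsilon$ yields
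$$\|f\|_{L^\infty(R)}\le C_d\big(\exp(-c_dN^{1/d})+\epsilon\log^{d/2}(e+1/\epsilon)\big).$$
For comparison, (1.5) gives at best $\exp(-cN^{1/(2d)})+\sqrt\epsilon$, although it applies to every sufficiently dense point set.

## 4. The parametric partial differential equation

In this section, we first adapt the kernel to (1.2). The coefficient estimate follows [7] in treating the leading and the remaining variables differently. Put $g:=(1-\sqrt\kappa)^{-1}$. Let $J\ge0$ be the least index with $2g^2B\sum_{j>J}b_j^{2-p}\le\sqrt\kappa$, and set
$$c_j:=\sqrt\kappa\quad(j\le J),\qquad c_j:=2g^2B\,b_j^{2-p}\quad(j>J). \tag{4.1}$$

**Lemma 4.1.** *Assume (1.2). The kernel given by (2.1) and (4.1) satisfies (2.2), and $\|Q\|_K\le C\|G\|_{V^*}\|\psi\|_{V^*}$. The constants $\kappa_0,B_0,C$ depend only on $p,\kappa,B$.*

*Proof.* We have $b_j^p\le B/j$ and $(2-p)/p>1$. So $J$ is bounded in terms of $p,\kappa,B$. Since $(2-p)q/2=p$, condition (2.2) follows.

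Define $T_j$ on the complexification of $V$ by $(T_ju,v)_V=\int\phi_j\nabla u\cdot\nabla\bar v$. Then $Q(z)=\psi\big((I+\sum z_jT_j)^{-1}u(0)\big)$, where $\|u(0)\|_V=\|G\|_{V^*}$. This function is holomorphic for $\max|z_j|<1/\kappa$, and $\|T_j\|\le b_j$.

For $|z_1|,\dots,|z_J|\le\kappa^{-1/2}$, the operator $S=(I+\sum_{j\le J}z_jT_j)^{-1}$ has norm at most $g$. In the Neumann series in the remaining variables, the coefficient of $\prod_{j>J}z_j^{\nu_j}$ is a sum of $\gamma_\nu$ products of the form $\pm ST_{j_1}S\cdots T_{j_n}S$. Cauchy's estimate in the first $J$ variables bounds the Taylor coefficients of $Q$ by
$$|Q_\nu|\le g\|G\|_{V^*}\|\psi\|_{V^*}\,\gamma_\nu\prod_{j\le J}\kappa^{\nu_j/2}\prod_{j>J}(gb_j)^{\nu_j}.$$
Now apply (2.5) with $u_j=\sqrt\kappa$ for $j\le J$ and $u_j=b_j^p/(2B)$ for $j>J$. This gives $\|Q\|_K^2\le2g^{J+2}\|G\|_{V^*}^2\|\psi\|_{V^*}^2$. ∎

For the hard instances we use the following consequence of the partial coloring lemma of Lovett and Meka [15]. If $v_1,\dots,v_N\in\mathbb R^m$ and $\rho_i\ge0$ satisfy $\sum_ie^{-\rho_i^2/16}\le m/16$, then there is $x\in[-1,1]^m$ with $|x\cdot v_i|\le\rho_i|v_i|_2$ for all $i$, and with $|x_j|\ge1/2$ for at least $m/2$ indices $j$.

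**Proposition 4.2.** *Let $b_1\ge\dots\ge b_d>0$ with $\sum b_j\le1/2$. There is a coefficient $a$, with $a_0=1$ and $|\phi_j|\le b_j$, which has the following property. Let $1\le m\le d$ and $0<\beta\le2mb_m$. Let $y^1,\dots,y^N\in R$, and let $\epsilon_1,\dots,\epsilon_N>0$ satisfy*
$$\sum_{i=1}^N\exp\Big(-\frac{m\epsilon_i^2}{64\beta^2}\Big)\le\frac m{16}\qquad\text{or}\qquad\beta\le\min_i\epsilon_i. \tag{4.2}$$
*Then there are $G\in L^2(\mathcal D)$ and $\psi$, both of norm one in $V^*$, such that*
$$|Q(y^i)|\le\epsilon_i\ \text{ for all }i,\qquad\|Q\|_{L^\infty(R)}\ge\beta/10 .$$
*Moreover, there is a Galerkin discretization whose error in $V$ at each $y^i$ is at most $\epsilon_i$ and which returns $Q_i=0$.*

*Proof.* Choose disjoint balls $\mathcal D_\xi\subset\mathcal D$, indexed by the rational vectors $\xi\in[-1,1]^d$. Let $\phi_j=b_j\xi_j$ on $\mathcal D_\xi$, and let $\phi_j=0$ outside the balls.

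Fix $\xi\neq0$ and put $\ell(y)=\sum b_j\xi_jy_j$, so that $|\ell|\le1/2$ on $R$. Take $v_\pm\in C_c^\infty(\mathcal D_{\mp\xi})$ with $\|v_\pm\|_V=1$. Set $G=-\Delta(v_++v_-)/\sqrt2$ and $\psi=(\,\cdot\,,v_+-v_-)_V/\sqrt2$. Since $a=1\mp\ell(y)$ on the support of $v_\pm$, we get
$$u=\frac1{\sqrt2}\Big(\frac{v_+}{1-\ell}+\frac{v_-}{1+\ell}\Big),\qquad Q=\frac{\ell}{1-\ell^2}.$$
The Galerkin solution in the span of $v_++v_-$ is $(v_++v_-)/\sqrt2$. It is annihilated by $\psi$, and its error in $V$ is at most $2|\ell(y)|$. So it suffices to find $\xi$ with $|\ell(y^i)|\le\epsilon_i/2$ and $\max_R\ell\ge\beta/10$.

There is $x\in[-1,1]^m$ with $|x|_1\ge m/4$ and $|\sum_{j\le m}x_jy_j^i|\le m\epsilon_i/(2\beta)$ for all $i$. In the first case of (4.2), this is the partial coloring lemma with $\rho_i=\sqrt m\,\epsilon_i/(2\beta)$. In the second case, take $x_j=1/2$.

Put $\xi_j=\beta x_j/(2mb_j)$ for $j\le m$, and $\xi_j=0$ otherwise. Then $|\xi_j|\le1$, $|\ell(y^i)|\le\epsilon_i/4$ and $\max_R\ell\ge\beta/8$. A sufficiently close rational vector in $[-1,1]^d$ has the required properties. ∎

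## 5. Regularized reconstruction

We can now estimate the error of (1.4). The passage from a sampling inequality to an error bound is the one used in [9, 19].

**Theorem 5.1.** *Let $K$ satisfy (2.2), and let $Y$ be the set of Theorem 3.5. Suppose that $\|Q\|_K\le M$ and that the data satisfy (1.3) on $Y$. If*
$$0<\lambda\le\epsilon/M^2\qquad\text{and}\qquad\lambda_{\mathcal M}\ge0,\quad\lambda_{\mathcal M}\|Q\|_{\mathcal M}^2\le\lambda M^2,$$
*then the solution of (1.4) satisfies*
$$\|\tilde Q-Q\|_{L^\infty(R)}\le CM\,\mathcal E(N,\epsilon/M),$$
*where $C$ depends only on $p,\kappa_0,B_0$. In particular, under (1.2) this holds for the kernel (4.1) with $M=C\|G\|_{V^*}\|\psi\|_{V^*}$, and all constants depend only on $p,\kappa,B$.*

*Proof.* The functional in (1.4) is continuous, strictly convex and coercive, so $\tilde Q$ exists and is unique. The loss vanishes at $f=Q$, so the minimum is at most $2\lambda M^2\le2\epsilon$. Hence $\|\tilde Q\|_K\le\sqrt2M$ and $|\tilde Q(y^i)-Q_i|\le3\epsilon$. The function $f=(\tilde Q-Q)/(4M)$ therefore has $\|f\|_K\le1$ and $\max_Y|f|\le\epsilon/M$. Apply Theorem 3.5 and Lemma 4.1. ∎

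To state optimality, call a *method* any deterministic procedure which chooses points, possibly adaptively, receives data obeying (1.3), and returns a function on $R$. It may know the coefficient $a$ completely, but it learns about $G$ and $\psi$ only through the data. Define
$$e(N,\epsilon):=\sup_{d,\,a}\ \inf_{\substack{\text{methods with}\\ \le N\text{ samples}}}\ \sup_{G,\,\psi,\,\text{data}}\|Q-\text{output}\|_{L^\infty(R)} .$$
Here $a$ satisfies (1.2) with $\kappa=1/2$ and $B=1$, and $\|G\|_{V^*},\|\psi\|_{V^*}\le1$.

**Theorem 5.2.** *There are $c,C>0$, depending only on $p$, such that for all $N\ge2$ and $0<\epsilon\le1$,*
$$c\,\mathcal E(N,\epsilon)\le e(N,\epsilon)\le C\,\mathcal E(N,\epsilon).$$

*Proof.* For the upper bound, apply Theorem 5.1 with a constant $M\ge1$ and the tolerance $M\epsilon$.

For the lower bound, let $m\in\mathbb N$. Use Proposition 4.2 with $d=m$ and $b_j=\frac12m^{-1/p}$, so that $2mb_m=m^{-s}$. Run a given method on zero data, and let $y^i$ be the points it selects. If $\beta\le m^{-s}$ satisfies (4.2), the zero data are admissible for both $(G,\psi)$ and $(-G,\psi)$. For one of the two, the error is at least $\beta/10$.

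The choice $m=1$, $\beta=\epsilon$ gives $e(N,\epsilon)\ge\epsilon/10$. The first condition in (4.2) gives
$$e(N,\epsilon)\ge\frac1{10}\min\bigg\{m^{-s},\ \frac\epsilon8\sqrt{\frac m{\log_+(16N/m)}}\bigg\}\qquad\text{for all }m\in\mathbb N, \tag{5.1}$$
where the second entry is $\infty$ for $m\ge16N$. With $m=16N$ we get $e(N,\epsilon)\ge cN^{-s}$.

Finally, let $k=\log(e+N\epsilon^q)$ and $m=\lceil(\sqrt k/\epsilon)^q\rceil$. Then $m\ge\epsilon^{-q}$, so $\log_+(16N/m)\le4k$. Both entries in (5.1) are then at least $c(\epsilon/\sqrt k)^\theta$. ∎

The same examples show that Theorem 3.5 is sharp for the Szegő kernels of [9]. Indeed, the linear function $\ell$ has $\|\ell\|_K\le1$ when $J=d=m$ and $c_j=\frac12m^{-2/q}$.

We conclude with the coupling of the two errors.

**Corollary 5.3.** *There is $c_0=c_0(p)>0$ such that the following holds for $0<\eta\le c_0$.*

*(i) For $0<\epsilon\le c_0\eta$, the least $N$ with $e(N,\epsilon)\le\eta$ satisfies*
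$$c\,\eta^{-1/s}\exp\big(c\,\epsilon^2\eta^{-2/\theta}\big)\le N\le C\,\eta^{-1/s}\exp\big(C\epsilon^2\eta^{-2/\theta}\big).$$

*(ii) Suppose that a method may choose a tolerance $\epsilon_i$ for each sample, at cost $\epsilon_i^{-\zeta}$ with $\zeta>0$. The least worst-case cost of accuracy $\eta$ is $\eta^{-1/s-\zeta/\theta}$, up to factors depending on $p$ and $\zeta$. It is attained by (1.4) with $N\asymp\eta^{-1/s}$ and the single tolerance $\epsilon\asymp\eta^{1/\theta}$.*

*Proof.* With $X=\epsilon\eta^{-1/\theta}$ we have
$$\frac{\mathcal E(N,\epsilon)}\eta=(N\eta^{1/s})^{-s}+\frac\epsilon\eta+\bigg(\frac{X^2}{\log(e+N\eta^{1/s}X^q)}\bigg)^{\theta/2}.$$
All three terms are as small as we wish if $c_0$ is small and $N\eta^{1/s}\ge Ce^{CX^2}$ with $C$ large. For the last term, either $X$ is small, or $CX^q\ge1$ and the logarithm is at least $CX^2$. This proves the upper bounds in (i) and (ii).

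For the lower bounds, take $m=\lfloor(11\eta)^{-1/s}\rfloor$ and $\beta=m^{-s}$ in the proof of Theorem 5.2. Since $\beta/10>\eta$, a method of accuracy $\eta$ must violate (4.2) on zero data. Thus
$$\sum_i\exp\big(-m^{2s+1}\epsilon_i^2/64\big)>m/16 .$$
As $m^{2s+1}\asymp\eta^{-2/\theta}$, this gives (i). With $e^{-x^2}\le C_\zeta x^{-\zeta}$, it also gives $\sum_i\epsilon_i^{-\zeta}\ge c\,m^{1+\zeta(s+1/2)}$, which is (ii). ∎

## 6. Concluding remarks and open questions

We have determined the order of the optimal dimension-independent error for every number of samples and every solver tolerance. It is attained by the regularized method of [9], with a kernel in closed form and points which do not depend on the tolerance.

The lower bound concerns the error model of [9], in which only the size of the error at the sampling points is known. More information can help. If one Galerkin space is known to be accurate on all of $R$, then the discrete quantity of interest itself satisfies Lemma 4.1. Theorem 5.1 can be applied to it, and only the remaining errors, such as those of an iterative solver, are amplified.

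Optimality up to constants is a statement about the class (1.2). For the particular sequence $b_j=cj^{-1/p}$ and large $d$, Proposition 4.2 gives the same lower bound, while Theorem 5.1 applies with every exponent in $(p,1)$. So the exponents $s$ and $\theta$ are sharp for this sequence too. We have not determined the exact order for each individual sequence, nor for expansions whose functions $\phi_j$ have local supports.

## Appendix

We prove Lemma 3.1. By Minkowski's integral inequality, bounds from $L^u$ to $L^v$ with $u\le v$ in separate groups of variables multiply. We use this fact in both parts.

(a) It suffices to treat one variable. Write $P=\alpha+P_1$, where $P_1$ has mean zero, and let $x=\|P_1\|_\infty$. Expanding the fourth power gives
$$\|P\|_4^4\le|\alpha|^4+6|\alpha|^2x^2+4|\alpha|x^3+x^4\le(|\alpha|^2+4x^2)^2 .$$
Since $\sum_{n\ne0}(1+|n|)^{-4}<1/4$, the Cauchy–Schwarz inequality gives $4x^2\le\sum_{n\neq0}(1+|n|)^4|\hat P(n)|^2$.

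(b) It suffices to treat the two groups of variables separately. In the first group, $P^l$ has at most $(2l\Delta_1+1)^{d_1}$ terms. Hence
$$\|P^l\|_4^4\le\|P^l\|_\infty^2\|P^l\|_2^2\le(2l\Delta_1+1)^{d_1}\|P^l\|_2^4 .$$

For the second group we use Weissler's theorem [20]. It states that the Poisson operator $e_n\mapsto\rho^{|n|}e_n$ is a contraction from $L^u(\mathbb T)$ to $L^v(\mathbb T)$ if $1<u<v<\infty$ and $0\le\rho\le\sqrt{(u-1)/(v-1)}$. Negative $\rho$ are covered by a translation by $\pi$. Therefore $P_\rho:=\sum_n\rho^{|n|_1}\hat P(n)e_n$ satisfies $\|P_\rho\|_{4l}\le\|P\|_{2l}$ for $-1/2\le\rho\le1/2$.

The map $\rho\mapsto P_\rho$ is a polynomial of degree at most $\Delta_2$. By the extremal property of the Chebyshev polynomials, a real polynomial of this degree which is bounded by one on $[-1/2,1/2]$ is bounded by $4^{\Delta_2}$ at $\rho=1$. Applying this to the real part of a norming functional of $P$ in $L^{4l}$ gives $\|P\|_{4l}\le4^{\Delta_2}\|P\|_{2l}$. ∎
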